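# Accelerated Gossip with Memory at Few Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how many nodes of a geometric sensor network need memory in order to accelerate randomized gossip. All but $k$ of the $n$ nodes store one number and run the original pairwise averaging rule. We consider grids and random geometric graphs (at the connectivity scale) of dimension $d\ge2$. When the $k$ nodes and the calling probabilities may be chosen, and transmitted values are polynomially bounded, the optimal number of steps is $n\big((n/k)^{2/d}+n^{1/d}\big)$ up to polylogarithmic factors. Hence in every such dimension about $\sqrt n$ memory nodes are necessary and sufficient for full acceleration. We also treat arbitrary connected networks with prescribed memory nodes and prescribed, possibly asymmetric, probabilities. For these we give a two-register rule, with tuned coefficients and a common scaling of the inputs, and bound its mean-square rate in terms of the spectral gap, a hitting time and a resistance.

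## I. INTRODUCTION

Distributed averaging is a basic task in sensor networks, and randomized gossip [1] is its simplest solution. At each step two neighbors meet and both adopt the mean of their values. A sensor needs one register and no clock. The price is slow convergence. On a $d$-dimensional grid with $n$ nodes, gossip takes on the order of $n^{1+2/d}$ steps, although information can cross the grid in about $n^{1+1/d}$ steps.

Memory is the established remedy. Cao, Spielman and Yeh [2] observed in simulations that shift-registers speed gossip up considerably. Liu, Anderson, Cao and Morse [3], whose paper is our starting point, found the best two-register rate in expectation for symmetric probabilities. They treated the second moment for coefficients close to those of the original algorithm and left the asymmetric case open. Olshevsky and Tsitsiklis [4] proved that smooth one-register iterations cannot beat the diffusive time on a line, and asked how much extra variables can gain. Faster synchronous iterations with memory appear in [5], [6]. For randomized gossip, the strongest published general result we know is that of Even *et al.* [7]. It reaches the rate $n^{-1-1/d}$ per step on grids, using two registers at each node and a common clock. Geographic schemes [8], [9] leave the pairwise model by routing messages over many hops. Each of these methods changes what every sensor stores or does.

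We ask how many sensors have to be changed. Our main result answers this question, up to polylogarithmic factors, for geometric networks of dimension $d\ge2$. With $k$ well-placed memory nodes and suitable calling probabilities, gossip is faster by a factor $\min\{k,\sqrt n\}^{2/d}$ (Theorem 1). No choice of nodes, probabilities or rules with polynomially bounded values does better (Theorem 2). In particular, the grid rate of [7] is reached with $\sqrt n\,(\log n)^d$ memory nodes and no clock, at the cost of a polynomial prefactor in the error. Theorem 3 covers every connected network when neither the placement nor the probabilities can be chosen. Section II describes the model and two algorithms, and Section III contains the proofs.

## II. GOSSIP ALGORITHMS

Consider a connected graph with $n\ge2$ nodes. Node $i$ has an input $\theta_i$, and its value $x_i(t)$ should approach $\theta_{\rm ave}=\frac1n\sum_j\theta_j$. At each step, independently of the past, a uniformly chosen node $i$ calls a neighbor $j$ with probability $p_{ij}$. The stochastic matrix $P=[p_{ij}]$ need not be symmetric. Let $L$ be the Laplacian with weights $w_{ij}=(p_{ij}+p_{ji})/2$, and put
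$$\pi_i=2L_{ii}=1+\sum_jp_{ji}.$$
The pair $\{i,j\}$ meets with probability $2w_{ij}/n$, and node $i$ takes part in a meeting with probability $\pi_i/n$. The original algorithm has expectation matrix $I-L/n$. A prime denotes transposition, $+$ the pseudoinverse, and $\|\cdot\|$ the Euclidean norm.

The nodes are divided into a set $S$ of at most $k$ *memory nodes* and a set $U$ of *ordinary nodes*. An ordinary node stores only $x_i$. At each meeting it sends $x_i$, receives a number $v$, and sets
$$x_i\leftarrow (x_i+v)/2. \tag{1}$$
It does not know which kind of node it has met. A memory node may follow any rule based on its input, its past meetings, the time, and independent random bits. Our lower bound permits all of this, while our algorithms use much less.

A *$(d,h)$-network* is a graph whose nodes can be assigned to the sites of $\{0,\dots,\nu-1\}^d$ so that:

- every site receives between $1$ and $h$ nodes;
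- nodes at equal or adjacent sites are neighbors;
- the sites of two neighbors differ by at most $h$ in each coordinate.

The grid has $h=1$. The random geometric graph joins $n$ uniform points of $[0,1]^d$ that are within distance $c(\log n/n)^{1/d}$, where $c$ is a sufficiently large constant. By a Chernoff bound on subcubes, it is a $(d,O(\log n))$-network with probability tending to one. We write $a\lesssim b$ if $a\le Ch^Cb$ with $C$ depending only on $d$.

**Circuits.** Our first algorithm uses registers and *links*. A link joins two registers stored at neighboring nodes. Every node has a main register $x_i$, which starts at $\theta_i$. Memory nodes may also have auxiliary registers, $n_{\rm aux}$ in total, which start at $0$.

Some memory nodes, called *relays*, are arranged in a rooted tree. Each relay $s$ has two auxiliary registers $a_s$ and $b_s$. The registers $a_0,b_0$ of the root have no links. The links divide all other registers into connected components of three kinds:

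- Each relay $s\ne0$ has a *down wire* containing $a_s$.
- Each relay $s\ne0$ has an *up wire* containing $b_s$. All wires are distinct.
- The remaining components are *cells*.

Every component has one further distinguished auxiliary register, its *port*. The ports of the two wires of $s$ are stored at the parent of $s$. The port of a cell is stored at some relay.

There are four kinds of operation.

- **(O1)** For a link, replace its two registers by their mean.
- **(O2)** For the port $u$ of a wire, stored at relay $s$, compute $g=u-a_s$ and set $u\leftarrow u-g$, $b_s\leftarrow b_s+g$.
- **(O3)** For the port $u$ of a cell with $N$ registers, stored at $s$, advance a cyclic counter. When it wraps around, act as in (O2) with $g=N(u-a_s)$.
- **(O4)** At the root, advance a cyclic counter. When it wraps around, compute $g=(b_0-a_0)/n$ and set $a_0\leftarrow a_0+g$, $b_0\leftarrow b_0+(n_{\rm aux}-1)g$.

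Every operation preserves the identity
$$(\text{sum of all registers})-n_{\rm aux}\,a_0=n\theta_{\rm ave}. \tag{2}$$
Down wires spread the root's estimate $a_0$, and up wires return the surplus over that estimate. Operation (O2) imitates the current conveyor of circuit theory [10]. Multiplying a correction by the size of a well-mixed cell, as in (O3), is an idea of Narayanan [9].

To run a circuit by gossip, assign each link to the pair of nodes that it joins. Assign the other operations of a relay to the pair formed by that relay and one neighboring memory node. Each node calls uniformly among the nodes with which it shares an operation. A meeting performs one uniformly chosen operation of that pair. The operations are then i.i.d., and ordinary nodes execute only (1).

**A two-register rule.** Our second algorithm accepts any nonempty $S$ and any $P$ for which the second smallest eigenvalue $\lambda$ of $L$ is positive. Let $H_{is}$ be the probability that the random walk with generator $-L$, started at $i$, first enters $S$ at $s$. Let $G$ be $L_{UU}^{-1}$, padded with zeros. Define
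$$m_s=\sum_iH_{is},\qquad \tau=\max_i(G\mathbf 1)_i,\qquad R=\max_{w_{ij}>0}(e_i-e_j)'L^+(e_i-e_j).$$
Thus $m_s\ge1$, $\tau$ is the largest expected time to reach $S$, and $R$ is the largest effective resistance of an edge. Choose
$$K\ge100(\tau+R),\qquad 0<\varepsilon\le\tfrac12\min\{1,\sqrt{K\lambda}\}. \tag{3}$$
Ordinary nodes start at $x_i=\varepsilon\theta_i$. Memory node $s$ starts with $x_s=0$ and $q_s=\varepsilon\theta_s$. When it meets any node $j$, it sends $x_s$ and performs
$$\begin{aligned}
g&=\frac{x_j-x_s}2, & v_s&=\frac{q_s+((1-\varepsilon)m_s-1)x_s}{K},\\
x_s&\leftarrow x_s+\frac{g+v_s/\pi_s}{1+100m_s},\qquad & q_s&\leftarrow q_s+g.
\end{aligned} \tag{4}$$

The necessary condition (13) of [3] can be read as saying that identical nodes must have nonnegative weight in the conserved sum. Under (4), node $s$ has weight $1-(1-\varepsilon)m_s$ at equilibrium, which is typically negative. It cancels most of the weight of the ordinary nodes around it.

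## III. ANALYSIS

Subsections A–C determine the optimal time on geometric networks, and Subsection D analyzes (4). Standard facts on random walks and resistances can be found in [11].

### A. Convergence of Circuits

Consider a vector $f$ together with finitely many counters, driven by i.i.d. operations. An operation updates the counters without reading $f$, and multiplies $f$ by a matrix determined by the operation and the counters. Call the system *$\gamma$-stable* if there is a quadratic form $V$, depending on the counters, such that
$$\|f\|^2\le V(f)\le n^{O(1)}\|f\|^2$$
and the expected value of $V$ after one step is at most $(1-\gamma)V$. In this subsection all dimensions, all matrix norms and $1/\gamma$ are $n^{O(1)}$.

*Lemma 1:*

(a) A system without counters that satisfies $E\|f(t)\|^2\le n^{O(1)}(1-\gamma)^t\|f(0)\|^2$ is $\gamma/2$-stable.

(b) If $f=(f_1,f_2)$, where $f_1$ evolves autonomously and both diagonal blocks are $\gamma$-stable, then $f$ is $\gamma/2$-stable.

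(c) Let $f$ be $\gamma$-stable, and suppose that one operation, of probability $p_0\ge\gamma$, changes nothing. Let this operation advance a new counter modulo $J$. Adjoin a scalar $\sigma$ that is constant except when the counter wraps around, at which time
$$(\sigma,f)\leftarrow\big(\varphi(f),\ f+(\sigma-\varphi(f))v\big). \tag{5}$$
Here $\varphi$ is a linear functional and $v$ is a vector. For a suitable $J=n^{O(1)}$, the new system is $\gamma/8$-stable.

*Proof:* For (a), take $V(f)=\sum_{t\ge0}(1-\gamma/2)^{-t}E\|f(t)\|^2$ with $f(0)=f$.

For (b), let $V_1,V_2$ be the forms of the two blocks. We have $V_2(y+z)\le(1+\gamma/2)V_2(y)+(1+2/\gamma)V_2(z)$. So the expected next value of $V_2$ is at most $(1-\gamma/2)V_2+CV_1$, with $1\le C\le n^{O(1)}$. Take $V=V_2+(2C/\gamma)V_1$.

For (c), choose $1\le C\le n^{O(1)}$ so that the image $(\hat\sigma,\hat f)$ under (5) satisfies $\hat\sigma^2\le CV(f)$ and $V(\hat f)\le C(\sigma^2+V(f))$. Put $\kappa=\gamma/(8p_0)\le1/8$, and let $J$ be the least integer with $(1+2\kappa)^J\ge C(C+1)$. At counter value $j$ use the form $\alpha_j\sigma^2+\beta_jV(f)$, where
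$$\alpha_j=(1-\kappa)^j,\qquad \beta_j=(1+4\kappa)^j\alpha_J/C.$$
Since $(1-\kappa)(1+4\kappa)\ge1+2\kappa$, we have $\beta_J\ge C+1$. Therefore
$$\alpha_0\hat\sigma^2+\beta_0V(\hat f)\le\alpha_J\sigma^2+\beta_JV(f),$$
so wrapping around costs no more than advancing $j$ to $J$. The expected next value of the form is thus at most
$$(1-p_0\kappa)\alpha_j\sigma^2+(1-\gamma+4p_0\kappa)\beta_jV(f).$$
Both factors are at most $1-\gamma/8$. Finally, $\kappa J=O(\log n)$, so all weights lie between $n^{-O(1)}$ and $n^{O(1)}$, and the form can be rescaled as required. ∎

*Lemma 2:* Suppose that a circuit has $n^{O(1)}$ registers and that every operation has probability at least $p\ge n^{-O(1)}$. Suppose that $1\le T\le n^{O(1)}$ satisfies two conditions:

1. Along every path to the root, the squared numbers of registers of the wires sum to at most $T$.
2. The unit-weight Laplacian of every cell has spectral gap at least $1/T$.

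Then, for suitable counter periods, the vector $\hat x$ of all registers satisfies
$$E\|\hat x(t)-\theta_{\rm ave}\mathbf 1\|^2\le n^{O(1)}e^{-cpt/T}\|\theta\|^2,$$
where $c>0$ is an absolute constant.

*Proof:* Let $f$ list the differences $u-a_0$ over all registers $u$ other than $a_0,b_0$. First replace (O4) by an operation that changes nothing. Then $f$ evolves autonomously. Its dynamics are block triangular in the order down wires, cells, up wires, because (O2) and (O3) only read $a_s$ and only add to $b_s$. We show that each diagonal block is $\Omega(p/T)$-stable.

*Down wires.* Here (O2) copies the entry of $a_s$ into a port, this entry being $0$ at the root. All matrices are nonnegative with row sums at most $1$. Their mean is the transition matrix of a token. The token crosses each link with probability at least $p/2$, equally in both directions. From a port stored at $s$ it moves to $a_s$ with probability at least $p$, and it disappears if $s$ is the root.

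In a wire with $w$ registers, the expected number of visits to any register is at most the resistance to the exit, which is at most $2w/p$. The token therefore leaves the wire in expected time at most $2w^2/p$. Its expected lifetime is at most $2T/p$ from every starting point. By the Markov property, it survives $t$ steps with probability at most $2e^{-\Omega(pt/T)}$.

The entries of the random $t$-step product lie in $[0,1]$. Their second moments are thus at most their means, which are at most this survival bound. Lemma 1(a) applies.

*Up wires.* In this diagonal block, (O2) moves the entry of a port to $b_s$, or deletes it at the root. The column sums are at most $1$, and the same argument applies to the transposes.

*Cells.* Write the entries of a cell as $(\sigma/N)\mathbf 1+\tilde f$ with $\mathbf 1'\tilde f=0$. Averaging over a link $\{u,u'\}$ fixes $\sigma$ and decreases $\|\tilde f\|^2$ by $(\tilde f_u-\tilde f_{u'})^2/2$. Hence $\tilde f$ is $p/(2T)$-stable under (O1). In this diagonal block, (O3) has $g=\sigma+N\tilde f_u$. It is therefore (5) with $\varphi(\tilde f)=-N\tilde f_u$ and $v=\mathbf 1/N-e_u$. Apply Lemma 1(c) to each cell and add the resulting forms.

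Two applications of Lemma 1(b) show that $f$ is $\Omega(p/T)$-stable. Now restore (O4) and put $\sigma=n(\theta_{\rm ave}-a_0)$. By (2),
$$b_0-a_0=\sigma-\mathbf 1'f.$$
So (O4) is (5) with $\varphi(f)=\mathbf 1'f$ and $v=-\mathbf 1/n$. By Lemma 1(c), the pair $(\sigma,f)$ is $\Omega(p/T)$-stable. It determines $\hat x-\theta_{\rm ave}\mathbf 1$ through a linear map of polynomial norm, and its initial norm is at most $n^{O(1)}\|\theta\|$. ∎

### B. Placement of the Memory Nodes

A wire of length $w$ contributes about $w^2$ to $T$. Relays at a uniform spacing $\ell$ would thus give $T\approx\nu\ell$. We reduce this to about $\ell^2+\nu$ by placing relays more densely on the few routes that carry long-distance traffic. The dyadic layout resembles the road hierarchy of [12].

*Theorem 1:* Let $d\ge2$ and $1\le k\le n$. Every $(d,h)$-network admits a matrix $P$ and an algorithm with at most $k$ memory nodes such that $x(0)=\theta$ and
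$$E\|x(t)-\theta_{\rm ave}\mathbf 1\|^2\le n^{C}e^{-t/(nT_k)}\|\theta\|^2,\qquad T_k\lesssim\Big(\frac nk\Big)^{2/d}\log^2(2k)+n^{1/d}. \tag{6}$$
The algorithm is linear in $\theta$ and uses no clock. Each memory node has at most $C$ registers and at most $C$ counters of $O(\log n)$ bits. With probability at least $7/8$, no register ever exceeds $n^C\|\theta\|_\infty$ in magnitude. The constant $C$ depends only on $d$.

*Proof:* Choose one representative node at each site. The representatives form a grid. Link the main register of every other node to that of its representative.

*Blocks.* Fix an integer $1\le m\le\nu/3$ and put $\ell=\lfloor\nu/m\rfloor$. Divide each axis into $m$ intervals of length $\ell$ or $\ell+1$. This gives blocks indexed by $z\in\{0,\dots,m-1\}^d$. Put a relay at the lowest corner of each block. Divide every interval into a short part, consisting of its first two points, and a long part, consisting of the rest. Each block then splits into $2^d$ boxes, all within bounded distance of its relay.

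*The tree.* Let $\operatorname{val}(a)$ be the exponent of the largest power of $2$ dividing $a$, with $\operatorname{val}(0)=\infty$. The parent of $z\ne0$ is $z-e_c$, where $c$ is the first coordinate minimizing $\operatorname{val}(z_c)$. The *level* of this edge is $\min_{c'\ne c}\operatorname{val}(z_{c'})$, capped at $j_*=\lceil\log_2m\rceil$. We need two counts.

First, an edge of level $j$ has $d-1$ coordinates divisible by $2^j$. So there are $O(m^d2^{-j(d-1)})$ such edges.

Second, a path to the root has at most $d2^{j+1}$ edges of level $j$. To see this, note that the level is the capped second smallest valuation of $z$. It cannot decrease along the path, because a step leaves the other $d-1$ coordinates unchanged. While the level is at most $j<j_*$, the coordinate being decreased is not a multiple of $2^{j+1}$. Each coordinate is therefore decreased fewer than $2^{j+1}$ times during this initial part of the path. For $j=j_*$, the whole path has at most $dm$ edges.

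*Wires and cells.* To the edge from $z$ to $z-e_c$ associate the box of block $z-e_c$ that is long in direction $c$ only. Call it a *road*. Its two ends are within bounded distance of the relays of the two blocks.

Cut a road of level $j$ crosswise into $2^j$ nearly equal pieces, or into pieces of length one if it is too short for that. Put a relay at the first site of every piece but the first. The relays along the road subdivide the tree edge, which defines the relay tree. Since $d\ge2$, each piece has a side of length two, so it splits lengthwise into two boxes. These become the down wire and the up wire between consecutive relays.

Every box that is not a road becomes a cell, with its port at the relay of its block. Within each wire or cell box, link all adjacent representatives.

Connect each box to the relays that serve it by chains of new auxiliary registers, stored along grid walks of bounded positive length. The last register of a chain is the required port, $a_s$ or $b_s$. The memory nodes are the nodes that store auxiliary registers, together with one grid neighbor of each relay. Relays occupy distinct sites and each has $O(1)$ chains, so every node stores $O(1)$ registers. Every operation consequently has probability $p\gtrsim1/n$.

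*Counting.* By the first count, the number of memory nodes is
$$O\Big(m^d\sum_{j=0}^{j_*}2^{-j(d-2)}\Big)\le C_1m^d\log(2m),$$
where $C_1\ge2$ depends only on $d$.

A wire of length $w$ has $\lesssim w$ registers. The squared sizes of the wires in a road of level $j$ therefore sum to $\lesssim\ell^22^{-j}+\ell$. By the second count, their sum along a path to the root is $\lesssim\ell^2\log(2m)+\nu$.

A cell is a box with sides at most $\ell+1$, together with at most $h$ pendant registers per site and one bounded chain. The box has inverse spectral gap $O(\ell^2)$. Bounding each added entry by its base entry and the differences along its links shows that the cell has inverse gap $\lesssim\ell^2$. Hence Lemma 2 holds with
$$T\lesssim\ell^2\log(2m)+\nu.$$

Take the largest $m\le\nu/3$ with $C_1m^d\log(2m)\le k$. Then either $\ell=O(1)$, or $m\gtrsim(k/\log(2k))^{1/d}$. Since $\nu\le n^{1/d}$ and $m\le k$, both cases give (6). If there is no such $m$, then $k$ or $\nu$ is bounded. In that case the original algorithm, run on the grid and its pendant nodes, already satisfies (6).

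The bound on the magnitudes follows by summing the mean-square estimate over $t$ and applying Markov's inequality. ∎

### C. Lower Bound

We use Carne's inequality [13]. If $Q$ is a symmetric stochastic matrix whose off-diagonal entries are supported on the edges of a graph, then
$$Q^u(i,j)\le2\exp\big(-\operatorname{dist}(i,j)^2/(2u)\big). \tag{7}$$

*Theorem 2:* Consider a $(d,h)$-network with any $P$, any set of at most $k$ memory nodes ($k\ge1$), and arbitrary rules at those nodes. Let each ordinary node start at a fixed multiple of its input, and let $\Gamma\ge1$. Suppose that for every $\theta\in\{0,1\}^n$, with probability at least $3/4$, both of the following hold:

- every number sent to an ordinary node up to step $t$ has magnitude at most $\Gamma$;
- $\|x(t)-\theta_{\rm ave}\mathbf 1\|_\infty<1/4$.

Then
$$t\gtrsim n\left(\frac{(n/k)^{2/d}}{\log(n\Gamma)}+n^{1/d}\right). \tag{8}$$

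*Proof:* Put $\Delta=\max_i\pi_i$. Then $\Delta\le n$, and $\Delta\lesssim1$ by the bound on degrees. Let $\beta(r)$ be the largest size of a closed ball of radius $r$ in the graph. For $r\ge1$ we have $\beta(r)\le h(3hr)^d$.

For the second term, let $r$ be the least integer with $\beta(r)>n/2$, so that $r\gtrsim n^{1/d}$. Fix a node $i$. Run the algorithm with the same randomness on two inputs: zero, and the indicator of the nodes at distance at least $r$ from $i$. Their averages differ by at least $1/2$. With probability at least $1/2$ both runs succeed, and then the two values of $x_i(t)$ differ. This requires a time-ordered chain of $r$ meetings along a walk ending at $i$. Hence
$$\frac12\le\binom tr\Big(\frac\Delta n\Big)^r\le\Big(\frac{e\Delta t}{nr}\Big)^r,$$
which gives $t\gtrsim n^{1+1/d}$.

For the first term we may assume $k\le n/2$. Let $r$ now be the least integer with $\beta(r)>n/(2k)$, so that $r\gtrsim(n/k)^{1/d}$. Since $k\beta(r-1)\le n/2$, some node $i$ is at distance at least $r$ from every memory node. The set $O$ of nodes at distance less than $r$ from $i$ consists of at most $n/2$ ordinary nodes. Take $\theta=0$ on $O$ and $\theta=1$ elsewhere.

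Let $y(t)$ be obtained by running (1) on $O$ from zero, with every number received from outside $O$ replaced by $1$. On the event in the hypothesis, induction on the steps gives $1/4<x_i(t)\le\Gamma y_i(t)$. Thus $Ey_i(t)\ge3/(16\Gamma)$.

On the other hand, $Ey_i(t)$ is the probability that the chain $I-L/n$, started at $i$, leaves $O$ within $t$ steps. This chain takes a step of the symmetric stochastic matrix $Q=I-L/\Delta$ with probability $\Delta/n$, and otherwise waits. Put
$$u=\lceil2e\Delta t/n+\log_2(16\Gamma)\rceil.$$
The probability of more than $u$ steps of $Q$ is at most $2^{-u}\le1/(16\Gamma)$. By (7) and a union bound,
$$\frac1{8\Gamma}\le2nu\,e^{-r^2/(2u)}.$$

Write $\Lambda=\log(n\Gamma)$. If $u\le r^2$, then $u\le n^2$ and the last inequality gives $u\ge r^2/(14\Lambda)$. This bound is trivial if $u>r^2$. Consequently
$$2e\Delta t/n+8\Lambda\ge r^2/(14\Lambda).$$
If $r\ge15\Lambda$, it follows that $t\gtrsim nr^2/\Lambda$, as required. Otherwise $r^2/\Lambda<15r\le15d\nu$, and the first term of (8) is dominated by the second. ∎

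*Corollary 1:* Fix $d\ge2$ and $\Gamma=n^C$ with $C$ sufficiently large. Consider the grid, or the random geometric graph with probability tending to one. Optimize over $P$, the $k$ memory nodes and their rules. The least $t$ for which the hypothesis of Theorem 2 can be met is
$$n\big((n/k)^{2/d}+n^{1/d}\big)$$
up to a factor $(\log n)^{O(1)}$. In particular, up to such factors, $\sqrt n$ memory nodes are necessary and sufficient for averaging in $n^{1+1/d}$ steps.

### D. Arbitrary Networks and Asymmetric Gossip

We now turn to rule (4). The notation introduced below is local to this subsection. Put
$$M=\operatorname{diag}(m_s),\qquad F=HM^{-1/2},\qquad A=F'LF,\qquad B=I-F'F.$$
For $x\in\mathbb R^n$ define
$$y=M^{1/2}x_S,\quad r=x-Fy,\quad \rho=F'x-y,\quad \mathcal E=x'Lx,\quad \mathcal V=\sum_{i,s}H_{is}(x_i-x_s)^2.$$
The vector $Fy$ is the harmonic extension of $x_S$. Since $LF$ vanishes on $U$ and $r$ vanishes on $S$,
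$$r=GLx,\qquad F'Lx=Ay,\qquad \mathcal E=y'Ay+r'Lr.$$
Expanding the definitions also gives
$$\rho=F'r-By,\qquad \mathcal V=\|r\|^2+y'By=x'r-y'\rho. \tag{9}$$

*Lemma 3:*

(a) $0\preceq B\preceq2\tau A$ and $A\preceq\operatorname{diag}(\pi_s)$.

(b) $\|\rho\|^2\le\mathcal V\le2\tau\mathcal E$ and $\|x\|^2\le2\|y\|^2+2\mathcal V$.

(c) $\|A^+\|\le1/\lambda+2\tau$. If $\mathbf 1'b=0$, then $F'b$ lies in the range of $A$ and $b'FA^+F'b\le b'L^+b$.

*Proof:* (a) Let $f=Fy$ and $\psi_i=\sum_sH_{is}x_s^2-f_i^2$. The vector $\psi$ is nonnegative, vanishes on $S$, and has sum $y'By$. For $i\in U$, harmonicity gives $(L\psi)_i=\sum_jw_{ij}(f_i-f_j)^2$. Hence $\mathbf 1'\psi=\mathbf 1'GL\psi\le2\tau f'Lf=2\tau y'Ay$. The harmonic extension has no more energy than the extension by zero, so $y'Ay\le\sum_s\pi_sx_s^2\le\sum_s\pi_sy_s^2$.

(b) We have $\rho_s=m_s^{-1/2}\sum_iH_{is}(x_i-x_s)$, so Cauchy–Schwarz gives $\|\rho\|^2\le\mathcal V$. The matrix $G$ is symmetric and nonnegative with row sums at most $\tau$. Thus $\|G\|\le\tau$ and $\|r\|^2\le\tau r'Lr$. Together with (9) and (a), this gives $\mathcal V\le2\tau\mathcal E$. For the last claim, sum $x_i^2\le2x_s^2+2(x_i-x_s)^2$ with weights $H_{is}$.

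(c) The kernel of $A$ is spanned by $M^{1/2}\mathbf 1$. If $y$ is orthogonal to it, then $\mathbf 1'Fy=0$, and
$$\|y\|^2=\|Fy\|^2+y'By\le(1/\lambda+2\tau)\,y'Ay.$$
Since $FM^{1/2}\mathbf 1=\mathbf 1$, the vector $F'b$ is orthogonal to the kernel. Finally, $b'FA^+F'b=\max_y(2b'Fy-y'F'LFy)\le b'L^+b$. ∎

*Theorem 3:* Let $P$ be any calling matrix with $\lambda>0$, and let $S$ be any nonempty set of nodes. With parameters (3) and the scaled initialization of Section II, rules (1) and (4) satisfy
$$E\|x(t)-\theta_{\rm ave}\mathbf 1\|^2\le130\Big(1-\frac{\varepsilon}{220Kn}\Big)^t\|\theta\|^2. \tag{10}$$
In particular, if $\lambda(\tau+R)=O(1)$, the parameters can be chosen so that the rate per $n$ steps is at least of order $\sqrt{\lambda/(\tau+R)}$.

*Proof:* We construct an energy with two cross terms, in the manner of hypocoercivity [14].

*Coordinates.* The state $x=\theta_{\rm ave}\mathbf 1$, $q_s=(1-(1-\varepsilon)m_s)\theta_{\rm ave}$ is fixed by every update. Subtract it and keep the same letters. Let $c$ equal $x$ on $U$ and $q$ on $S$, and set
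$$\eta=\varepsilon/K,\qquad z=F'c/K,\qquad u=M^{-1/2}v.$$
Since $H'c=q+H'x-x_S$, the definition of $v$ gives
$$u=z-\zeta,\qquad\text{where }\zeta=\rho/K+\eta y.$$
Initially $z=\eta F'(\theta-\theta_{\rm ave}\mathbf 1)$, so $\mathbf 1'c=0$. Every meeting conserves $\mathbf 1'c$, and hence $z$ remains in the range of $A$.

Let $W_0$ be diagonal, with entries $1$ on $U$ and $1+100m_s$ on $S$. Put
$$W=W_0-G/K,\quad X=x'W_0x,\quad Z=Kz'A^+z,\quad \mathcal N=\sum_su_s^2/\pi_s.$$
The weights $w_{ij}$ of the edges sum to $n/2$. Their products with the effective resistances sum to $\operatorname{tr}(LL^+)=n-1$. So $R\ge1$, $K\ge100$ and $\eta\le1/200$. From (3) and Lemma 3,
$$\mathcal V\le\frac{K\mathcal E}{50},\qquad \varepsilon^2\|A^+\|\le K,\qquad 100\|y\|^2\le X\le102\|y\|^2+2\mathcal V. \tag{11}$$
Moreover $0.99W_0\preceq W\preceq W_0$ and $F'W_0F\preceq101I$. Hence $\|F'W_0x\|^2$ and $\|F'Wx\|^2$ are at most $101X$.

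*Increments.* Write $\delta$ for the change in one step, and $\langle\cdot\rangle$ for $n$ times the conditional expectation. When $i$ and $j$ meet, $\delta c=-\frac12(x_i-x_j)(e_i-e_j)$. Put $\xi=F'\delta c=K\delta z$. By (4),
$$F'W_0\,\delta x=\xi+a,\qquad a=\sum_{s\in\{i,j\}\cap S}u_se_s/\pi_s.$$
Extend $v$ by zero on $U$. Averaging over the meetings and using Lemma 3(c), we get
$$\begin{gathered}
\langle W_0\delta x\rangle=-Lx+v,\qquad\langle\xi\rangle=-Ay,\qquad\langle a\rangle=u,\\
\langle\|\delta c\|^2\rangle=\mathcal E,\qquad\langle\|a\|^2\rangle=\mathcal N,\qquad\langle\xi'A^+\xi\rangle\le R\mathcal E/2\le K\mathcal E/200.
\end{gathered}$$

*The energy.* Let $V_0=x'Wx+Z$. Rule (4) gives $\delta x'W_0\delta x\le\|\delta c\|^2+\|a\|^2/50$. Therefore
$$\langle\delta X\rangle\le-\mathcal E+2y'u+\frac{\mathcal N}{50},\qquad
\langle\delta(x'Gx)\rangle\ge-2x'r,\qquad
\langle\delta Z\rangle\le-2y'z+\frac{\mathcal E}{200}.$$
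By (9), $2y'(u-z)+2x'r/K=2\mathcal V/K-2\eta\|y\|^2$. With (11), this gives
$$\langle\delta V_0\rangle\le-0.95\,\mathcal E-2\eta\|y\|^2+0.02\,\mathcal N. \tag{12}$$

*The first cross term* absorbs $\mathcal N$. Let $Q=(I+A)^{-1}$ and $V_1=-(F'W_0x)'Qz$. Since $F'W_0x=101y+\rho$,
$$\langle\delta V_1\rangle=(Ay-u)'Q(u+\zeta)+\frac{(101y+\rho)'QAy}K-\frac{\langle(\xi+a)'Q\xi\rangle}K.$$
Completing a square bounds the first term by $\frac12(-u'Qu+y'AQAy+\zeta'Q\zeta)$. Lemma 3(a) gives $u'Qu\ge\mathcal N/2$. So the first term is at most
$$-\mathcal N/4+\mathcal E/2+\mathcal V/K^2+\eta^2\|y\|^2.$$
The second term is at most $(101\mathcal E+\sqrt{\mathcal V\mathcal E})/K$. The third is at most $\mathcal N/(4K)$, since $-(\xi+a)'Q\xi\le a'Qa/4$. Thus
$$\langle\delta V_1\rangle\le-0.24\,\mathcal N+1.6\,\mathcal E+\eta\|y\|^2/200. \tag{13}$$

*The second cross term* makes $Z$ decay. Let $V_2=-\varepsilon(F'Wx)'A^+z$. We have $F'W\delta x=\xi+\tilde a$ with $\tilde a=a-F'G\delta c/K$. By (9),
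$$\langle F'W\delta x\rangle=-Ay+u+F'r/K=z-(A-B/K)y-\eta y.$$
Consequently
$$\langle\delta V_2\rangle=-\eta Z+\varepsilon y'(A-B/K)A^+z+\varepsilon\eta\,y'A^+z+\eta(F'Wx)'A^+Ay-\eta\langle(\xi+\tilde a)'A^+\xi\rangle.$$
We bound the last four terms in order.

- Since $0\preceq A-B/K\preceq A$, the first is at most $\varepsilon\sqrt{\mathcal EZ/K}\le\varepsilon\mathcal E+\eta Z/4$.
- By (11), the second is at most $\eta\|y\|\sqrt Z\le\eta X/100+\eta Z/4$.
- The third is at most $\eta\sqrt{101X}\,\|y\|\le1.01\eta X$.
- For the fourth, drop $-\eta\xi'A^+\xi$ and use $\eta^2\|A^+\|\le1/K$. This leaves at most $\frac12\langle\|\tilde a\|^2+\xi'A^+\xi/K\rangle$. Since $\|\tilde a\|\le\|a\|+\|\delta c\|/100$, that is at most $\mathcal N+0.01\mathcal E$.

Hence
$$\langle\delta V_2\rangle\le-\eta Z/2+0.51\,\mathcal E+1.02\,\eta X+\mathcal N. \tag{14}$$

*Conclusion.* Let $V=V_0+V_1/8+V_2/100$. The terms in $\mathcal N$ cancel in (12)–(14), and we obtain
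$$\langle\delta V\rangle\le-0.7\,\mathcal E-1.99\,\eta\|y\|^2+0.0102\,\eta X-\frac{\eta Z}{200}\le-\frac{\eta(X+Z)}{200}.$$
The last step uses $\|y\|^2\ge(X-2\mathcal V)/102$ and $\eta\mathcal V\le\mathcal E/100$.

Next, $\|Qz\|^2\le z'A^+z/4\le Z/400$ and $\varepsilon^2\|A^+z\|^2\le Z$. These give $|V_1|\le0.26(X+Z)$ and $|V_2|\le5.1(X+Z)$, so that
$$0.9(X+Z)\le V\le1.1(X+Z).$$
It follows that $EV(t)\le(1-\eta/(220n))^tV(0)$.

Initially $\|x\|\le\frac32\|\theta\|$ and $\|y\|\le\|\theta\|$. By Lemma 3(c), also $Z\le\varepsilon^2\|\theta\|^2/(K\lambda)\le\|\theta\|^2/4$. Thus $X+Z\le102.5\|\theta\|^2$ at time $0$. Since $\|x\|^2\le X$, inequality (10) follows. ∎

The original algorithm has a rate of order $\lambda$ per $n$ steps, and the clocked algorithm of [7] has a rate of order $\sqrt{\lambda/R}$. Since $\lambda R\le2$, Theorem 3 attains the latter whenever $\tau=O(R)$. It also applies to memory nodes scattered at random.

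*Corollary 2:* Let $R_*$ be the largest effective resistance between two nodes, and let $S$ be a uniformly random set of $k$ nodes. With probability at least $1-1/n$,
$$\tau\le2R_*(n/k)\log(2n^2).$$
On the planar grid with uniform calls and $k\ge\log^2n$, rule (4) can then be tuned to improve the rate of the original algorithm by a factor $\Omega(\sqrt k/\log n)$.

*Proof:* Let $N_i$ be the number of distinct nodes that the walk from $i$ visits before reaching $S$. The entry $G_{ij}$ is $G_{jj}$ times the probability of visiting $j$ before $S$, and $G_{jj}\le R_*$. Hence $(G\mathbf 1)_i\le R_*E[N_i\mid S]$.

For every fixed trajectory, $\Pr(N_i\ge a)\le e^{-ak/n}$. So $Ee^{kN_i/(2n)}\le2$, and by Jensen's inequality the same bound holds with $E[N_i\mid S]$ in place of $N_i$. Markov's inequality and a union bound over $i$ give the first claim. On the planar grid $\lambda=\Theta(1/n)$ and $R_*=O(\log n)$, so the second claim follows from Theorem 3. ∎

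## IV. CONCLUSIONS AND FUTURE WORKS

We have determined, up to polylogarithmic factors, how much $k$ memory nodes can accelerate gossip on geometric networks of dimension at least two, when placement and calling probabilities are free and values are polynomially bounded. About $\sqrt n$ such nodes achieve what memory at all $n$ nodes can. When placement and probabilities are prescribed, a two-register rule still gives an explicit mean-square rate on every connected network.

Both algorithms are tuned to a known, fixed network, and we have not analyzed node failures or errors in the coefficients. It remains open whether the bound of Theorem 1 can be reached with uniform calls or with a constant prefactor. The optimal tradeoff on general graphs is also unknown.
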